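\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ic}{\mathcal{I}}
\newcommand{\LG}{\mathcal{L}}
\newcommand{\Df}{\mathcal{D}_{\varphi}}
\newcommand{\DK}{\mathcal{D}_{\textsc{kl}}}
\newcommand{\En}{\mathcal{E}_{\varphi,t}}
\newcommand{\Th}{\varTheta}
\newcommand{\hf}{\tfrac12}

\begin{document}

\title[A short proof of the $\varphi$-divergence bound]{A short proof of the $\varphi$-divergence bound for time marginals of non-degenerate stochastic flows}
\author{Claude}
\date{Autonomous unpublished manuscript}

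\begin{abstract}
Branicki and Uda bounded the $\varphi$-divergence between the time marginals of two stochastic differential equations by a weighted energy of a vector field which measures the discrepancy between their generators. We give a short proof of this bound. It consists of one local computation, in which the spatial cut-off is absorbed into a completed square, followed by elementary passages to the limit. It uses no estimate of the logarithmic gradient of a density, no change of measure, and no integrability of the vector field. The argument applies to every normalised convex $\varphi\in\mathcal C^2(0,\infty)$, and to non-degenerate equations on $\R^d$ or a flat torus which have $\mathcal C^2$ coefficients and a common absolutely continuous initial law. On $\R^d$ we assume a quadratic growth condition on the It\^o coefficients, which holds in the setting of Branicki and Uda. Under these assumptions we obtain an exact identity, and the bound follows by discarding a non-negative term.

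\medskip
\noindent\textbf{Keywords}: $\varphi$-divergence, information inequalities, forward Kolmogorov equation, stochastic flows, Lagrangian uncertainty quantification.
\end{abstract}

\maketitle
\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Let $\M$ be $\R^d$ or the flat torus $\mathbb T^d$, and let $\Ic=[t_0,t_0+T)$. Consider a reference dynamics on $\M$ and a model of it, both written in It\^o form and started from the same law:
\begin{align}
dX^\mu_t&=b^\mu(t,X^\mu_t)\,dt+\sigma^\mu(t,X^\mu_t)\,dW^\mu_t, & X^\mu_{t_0}&\sim\rho_0\,dx,\label{SDE1}\\
dX^\nu_t&=b^\nu(t,X^\nu_t)\,dt+\sigma^\nu(t,X^\nu_t)\,dW^\nu_t, & X^\nu_{t_0}&\sim\rho_0\,dx.\label{SDE2}
\end{align}
Write $\mu_t,\nu_t$ for the laws of $X_t^\mu,X_t^\nu$. The error in a Lagrangian prediction $\E^{\nu_t}[f]$ is controlled by a $\varphi$-divergence $\Df(\mu_t\|\nu_t)$, and one would like to control the divergence through the Eulerian fields $b$ and $\sigma$. This is the purpose of the main theorem of Branicki and Uda \cite[Theorem~5.2]{BU}.\footnote{Statement numbers refer to the revised version of \cite{BU}.} For uniformly elliptic equations with regular coefficients and bounded differences (see Remark~\ref{compare}), it asserts that
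\begin{equation}\label{BUbound}
\Df(\mu_t\|\nu_t)\leqslant\frac12\int_\Ic\int_\M\big|\tilde\sigma^{\nu,-1}\Th\big|^2\,\varphi''(\eta_s)\,\eta_s^2\,d\nu_s\,ds .
\end{equation}
Here $\eta_s=d\mu_s/d\nu_s$, the matrix $\tilde\sigma^{\nu,-1}$ is a right inverse of $\sigma^\nu$, and $\Th$ is the reconstructed field \eqref{Theta}.

For the Kullback--Leibler (KL) divergence, the field $\Th$ and the bound are due to Bogachev, R\"ockner and Shaposhnikov \cite{BRS}, whose hypotheses include integrability conditions on $\Th$. Lacker and Le Flem \cite[Lemma~3.1]{LL} give a KL version which keeps the dissipation term, for equal constant diffusion coefficients. Qian, Ren and Wang \cite[Theorem~2.1]{QRW} derive a KL bound by a short duality argument, assuming that the backward equation is solvable in $\mathcal C^2_b$. Arguments by duality, or by Girsanov's theorem and data processing, do not directly produce the weight $\varphi''(\eta_s)\eta_s^2$ for other choices of $\varphi$. For general $\varphi$ and unequal diffusion matrices, the only proof of \eqref{BUbound} known to us is that of \cite{BU}.

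Formally, \eqref{BUbound} is a de Bruijn-type computation (see, e.g., \cite{VZB,MW}). The difficulty is to justify it on $\R^d$. A cut-off $\chi$ produces the term $\int\varphi'(\eta)\langle\Th,\nabla\chi\rangle\,d\mu_s$, in which $\varphi'(\eta)$ may be unbounded and $\Th$ contains the logarithmic gradient of the density of $\mu_s$. The proof in \cite{BU} estimates this gradient through the Bismut--Elworthy--Li formula, deduces moment bounds for $\Th$, and solves a reconstructed Kolmogorov equation by Girsanov's theorem. We replace all of this by two observations.
\begin{itemize}[leftmargin=.9cm]
\item[\bf (i)] Both sides of \eqref{BUbound} are linear in $\varphi''$, with non-negative integrands. Hence we may assume that $\varphi''$ has compact support in $(0,\infty)$.
\item[\bf (ii)] Let the cut-off be a square, and integrate its contribution by parts once more. Then every term containing a derivative of a density fits into one completed square, and $\Th$ never has to be estimated.
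\end{itemize}
Truncating a convex entropy is a familiar device from the theory of renormalised solutions. Liu and Zuazua \cite[Appendix~B]{LZ} combine it with cut-offs and monotone convergence to justify a KL dissipation identity for two solutions of a single equation. Our contribution is (ii), and its combination with (i) for two different generators. Apart from basic SDE theory, we import only the two classical facts in Theorem~\ref{classical}, each of which concerns one equation at a time.

The article is arranged as follows. Section~\ref{main} fixes the assumptions and outlines the results. Section~\ref{div} deals with $\varphi$-divergences, and section~\ref{prelim} with local properties of the densities. The main theorem is stated and proved in section~\ref{bounds} and tested on Gaussian examples in section~\ref{case}. Section~\ref{concl} concludes. Three short auxiliary proofs are given in the Appendix, which is followed by a glossary.

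\section{Main results}\label{main}

\subsection{Setup and notation}
For $\kappa\in\{\mu,\nu\}$ let $\sigma^\kappa$ be a $d\times m_\kappa$ matrix field, and put
\[
a^\kappa=\sigma^\kappa(\sigma^\kappa)^*,\qquad
\LG^\kappa f=\langle b^\kappa,\nabla f\rangle+\hf\operatorname{tr}(a^\kappa\nabla^2f),\qquad
h^\kappa=b^\kappa-\hf\nabla\!\cdot a^\kappa,
\]
where $(\nabla\!\cdot a)_i=\sum_j\partial_ja_{ij}$. We also write
\[
A=a^\mu-a^\nu,\qquad |v|_\nu^2=\langle (a^\nu)^{-1}v,v\rangle .
\]
The initial density $\rho_0$ is an arbitrary probability density, and the initial conditions are independent of the noise. We assume the following.
\begin{itemize}[leftmargin=1.2cm]
\item[\bf (A1)] The fields $b^\kappa,\sigma^\kappa$ are continuous, and they are $\mathcal C^2$ in $x$ with derivatives bounded on compact subsets of $\Ic\times\M$. The matrices $a^\kappa(t,x)$ are positive definite.
\item[\bf (A2)] If $\M=\R^d$, there is $K\in L^1(\Ic)$ such that, for $\kappa\in\{\mu,\nu\}$,
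\[
|\langle b^\kappa,x\rangle|+\|\sigma^\kappa\|^2_{\textsc{hs}}+\|(a^\nu)^{-1/2}A\|^2_{\textsc{hs}}\leqslant K(t)(1+|x|^2).
\]
\end{itemize}
On $\R^d$ we have $\LG^\kappa(1+|x|^2)\leqslant2K(t)(1+|x|^2)$, so the solutions of \eqref{SDE1} and \eqref{SDE2} do not explode. For $t>t_0$ their laws have positive densities $\rho^\mu_t,\rho^\nu_t$ (see \S\ref{prelim}). As in \cite{BRS,BU}, we define
\begin{equation}\label{Theta}
\eta=\rho^\mu/\rho^\nu,\qquad \Th=h^\mu-h^\nu-\hf A\nabla\log\rho^\mu .
\end{equation}
The \emph{energy} of a measurable vector field $V$ is
\begin{equation}\label{energy}
\En(V)=\frac12\int_{t_0}^t\int_\M|V|_\nu^2\,\varphi''(\eta_s)\,\eta_s^2\,\rho_s^\nu\,dx\,ds\in[0,\infty].
\end{equation}

\subsection{Outline of the results}
We prove two statements.
\begin{itemize}[leftmargin=.9cm]
\item[\bf (a)] Under (A1)--(A2), for every convex $\varphi\in\mathcal C^2(0,\infty)$ with $\varphi(1)=\varphi'(1)=0$,
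\[
\Df(\mu_t\|\nu_t)+\En(\Th-a^\nu\nabla\log\eta)=\En(\Th).
\]
This is Theorem~\ref{mainthm}. It contains \eqref{BUbound} under the assumptions of \cite{BU}.
\item[\bf (b)] If moreover $\varphi$ is strictly convex and $\En(\Th)<\infty$, this energy controls the error in every observable of the associated Orlicz class (Corollary~\ref{obs}). For completeness we include a proof of the information inequality \cite[Theorem~3.1]{BU} on which this rests.
\end{itemize}

\section{Divergences and information inequalities}\label{div}

\subsection{$\varphi$-divergences}
Throughout, $\varphi\in\mathcal C^2(0,\infty)$ is convex and satisfies
\begin{equation}\label{normal}
\varphi(1)=\varphi'(1)=0 .
\end{equation}
Thus $\varphi\geqslant0$, and we put $\varphi(0)=\varphi(0+)$. For probability measures $\mu\ll\nu$ we set $\Df(\mu\|\nu)=\int\varphi(d\mu/d\nu)\,d\nu\in[0,\infty]$; otherwise $\Df(\mu\|\nu)=\infty$. We call $\varphi$ \emph{truncated} if $\varphi''$ has compact support in $(0,\infty)$.

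\begin{lem}[\textbf{\textit{Truncation}}]\label{trunc}
There are truncated convex functions $\varphi_n$ satisfying \eqref{normal} such that $\varphi_n\uparrow\varphi$ and $\varphi_n''\uparrow\varphi''$. If $\varphi$ is truncated, then $\varphi'(u)$, $\varphi(u)-u\varphi'(u)$ and $u^2\varphi''(u)$ are bounded on $(0,\infty)$.
\end{lem}

\begin{proof}
Choose $\theta_n\in\mathcal C_c(0,\infty)$ with $0\leqslant\theta_n\uparrow1$, and let
\[
\varphi_n(u)=\int_1^u(u-r)\,\theta_n(r)\,\varphi''(r)\,dr .
\]
The first claim follows from Taylor's formula and monotone convergence. For the second, note that $\varphi''$ and $(\varphi-u\varphi')'=-u\varphi''$ are continuous with compact support.
\end{proof}

\subsection{Bounds on observables}
Let $\varphi^*(\xi)=\sup_{u\geqslant0}\{u\xi-\varphi(u)\}$. The next statement is \cite[Theorem~3.1]{BU}. It is not used in the proof of Theorem~\ref{mainthm}.

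\begin{prop}[\textbf{\textit{Information inequality}}]\label{info}
Let $\varphi$ be strictly convex, let $D=\Df(\mu\|\nu)<\infty$, and suppose that $\varphi^*(\lambda f)\in L^1(\nu)$ for all $\lambda\in\R$. For $r\geqslant0$ put
\[
G(\lambda)=\int\varphi^*\big(\lambda(f-\E^\nu[f])\big)\,d\nu,\qquad
\mathfrak B_\pm(r)=\pm\inf_{\lambda>0}\frac{G(\pm\lambda)+r}{\lambda}.
\]
Then $\mathfrak B_-(D)\leqslant\E^\mu[f]-\E^\nu[f]\leqslant\mathfrak B_+(D)$. Each of these two bounds is finite, and it vanishes if and only if $\mu=\nu$ or $f$ is $\nu$-a.s.\ constant.
\end{prop}

\noindent\textit{Proof.} See Appendix~\ref{app_info}; as in \cite{BU}, one integrates the Fenchel--Young inequality.

\section{Preliminaries on flows and densities}\label{prelim}

The following two facts are classical. On $\mathbb T^d$ they are applied to the periodic lift of the equation.

\begin{theorem}[\textbf{\textit{Local regularity and stochastic flows}}]\label{classical}\mbox{}
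\begin{itemize}[leftmargin=.9cm]
\item[\rm(a)] Suppose that, on compact sets, $b$ is bounded and $a$ is bounded, uniformly positive definite and uniformly Lipschitz in $x$. Let $(\kappa_t)$ be a weakly continuous family of probability measures which solves $\partial_t\kappa_t=\LG^*\kappa_t$ in distributions. Then $\kappa_t=\rho_t\,dx$ for $t>t_0$, where $\rho$ is continuous and strictly positive on $(t_0,t_0+T)\times\M$, and $\nabla\rho$ is locally square integrable there.
\item[\rm(b)] Suppose that $b,\sigma$ are continuous, and bounded together with their first two spatial derivatives. Then the solution of the SDE is $X_s=\Phi_s(X_{t_0})$, where the $\Phi_s$ are random $\mathcal C^1$-diffeomorphisms depending only on the noise, $\Phi_{t_0}=\mathrm{id}$, and $\Phi_s(x)$, $D\Phi_s(x)$ are a.s.\ continuous in $(s,x)$.
\end{itemize}
\end{theorem}

The regularity in (a) is proved in \cite[\S3]{BKR} and \cite[Chapter~6]{BKRS}, and positivity follows from the parabolic Harnack inequality \cite{AS}. Part (b) is \cite[Theorem~4.6.5]{Kunita}.

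By It\^o's formula, (a) applies to $\mu_t$ and $\nu_t$. Their forward Kolmogorov equations can therefore be written as
\begin{equation}\label{FP}
\partial_t\rho^\kappa=-\nabla\!\cdot J^\kappa,\qquad
J^\kappa=b^\kappa\rho^\kappa-\hf\nabla\!\cdot(a^\kappa\rho^\kappa)
=\rho^\kappa\big(h^\kappa-\hf a^\kappa\nabla\log\rho^\kappa\big),
\end{equation}
with $J^\kappa\in L^2_{\rm loc}((t_0,t_0+T)\times\M)$. We record two routine consequences.

\begin{lem}[\textbf{\textit{Initial trace}}]\label{trace}
For $\kappa\in\{\mu,\nu\}$ we have $\|\rho^\kappa_s-\rho_0\|_{L^1}\to0$ as $s\downarrow t_0$.
\end{lem}

\noindent\textit{Proof.} See Appendix~\ref{app_trace}; the proof is a change of variables along the flow. A local statement of this kind is \cite[Lemma~2.1]{BRS}.

\begin{lem}[\textbf{\textit{Chain rule}}]\label{chain}
Let $H\in\mathcal C^2((0,\infty)^2)$, $\chi\in\mathcal C_c^\infty(\M)$ and $t_0<\tau<t<t_0+T$. With $H$ and its partial derivatives evaluated at $(\rho_s^\mu,\rho_s^\nu)$,
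\[
\Big[\int_\M\chi H\,dx\Big]_{s=\tau}^{s=t}
=\int_\tau^t\!\int_\M\Big(\langle J^\mu,\nabla(\chi\,\partial_1H)\rangle+\langle J^\nu,\nabla(\chi\,\partial_2H)\rangle\Big)dx\,ds .
\]
\end{lem}

\noindent\textit{Proof.} See Appendix~\ref{app_chain}; the proof is by mollification.

\section{Bound on the loss of information}\label{bounds}

\subsection{The identity and the bound}

\begin{theorem}[\textbf{\textit{Information identity for time marginals}}]\label{mainthm}
Assume {\rm(A1)--(A2)}, and let $\varphi\in\mathcal C^2(0,\infty)$ be convex and satisfy \eqref{normal}. Then, for $t_0<t<t_0+T$,
\begin{equation}\label{identity}
\Df(\mu_t\|\nu_t)+\En(\Th-a^\nu\nabla\log\eta)=\En(\Th)\qquad\text{in }[0,\infty].
\end{equation}
In particular, \eqref{BUbound} holds for every measurable right inverse $\tilde\sigma^{\nu,-1}$ of $\sigma^\nu$.
\end{theorem}

\noindent\textit{Proof.} See \S\ref{proof}.

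\begin{cor}\label{obs}
Assume in addition that $\varphi$ is strictly convex and $\En(\Th)<\infty$. If $\varphi^*(\lambda f)\in L^1(\nu_t)$ for all $\lambda\in\R$, then, with $\mathfrak B_\pm$ formed from $f$ and $\nu_t$,
\[
\mathfrak B_-\big(\En(\Th)\big)\leqslant\E^{\mu_t}[f]-\E^{\nu_t}[f]\leqslant\mathfrak B_+\big(\En(\Th)\big).
\]
\end{cor}

\begin{proof}
Combine \eqref{identity} with Proposition~\ref{info}, noting that $\pm\mathfrak B_\pm$ are non-decreasing.
\end{proof}

\begin{rem}\label{compare}
Theorem~\ref{mainthm} contains \cite[Theorem~5.2]{BU}, for the following reasons.
\begin{itemize}[leftmargin=.9cm]
\item[(i)] In \cite{BU} the Stratonovich drifts are $\mathcal C^{3,\delta}$, and the diffusion coefficients are $\mathcal C^{4,\delta}$ with bounded right inverses. This gives (A1).
\item[(ii)] The first two terms in (A2) are bounded by the standing growth condition on the It\^o coefficients in \cite[Theorem~4.5, Remarks~4.6 and~4.14]{BU}. That condition ensures there that the solutions are global, and it enters their proof through \cite[Remark~4.8]{BU}.\footnote{A growth condition on the Stratonovich drift alone would not make $\mu_t$ a probability measure. If $\sigma(x)$ is the rotation of $\R^2$ through the angle $-2x_1^2x_2$, then $dX=\sigma(X)\circ dW$ has It\^o drift $(x_1^2,-2x_1x_2)$, and it explodes with positive probability.} The third term is bounded because $A$ and $(a^\nu)^{-1}$ are bounded in \cite{BU}.
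\item[(iii)] The remaining hypotheses of \cite{BU} are not needed. These are the strict convexity of $\varphi$, the boundedness of $b^\mu-b^\nu$ and $\nabla\!\cdot a^\kappa$, and the boundedness, positivity and finite moments of $\rho_0$.
\end{itemize}
\end{rem}

\subsection{Proof of Theorem \ref{mainthm}}\label{proof}
By Lemma~\ref{trunc} and monotone convergence in each of the three terms of \eqref{identity}, we may assume that $\varphi$ is truncated. Abbreviate
\[
p=\rho^\mu,\qquad q=\rho^\nu,\qquad w=\varphi''(\eta)\,\eta^2q,\qquad \varXi=\Th-a^\nu\nabla\log\eta .
\]

\smallskip
\noindent\textbf{Step 1: the local identity.}
The function $H(p,q)=q\,\varphi(p/q)$ has partial derivatives
\[
\alpha=\varphi'(\eta),\qquad\beta=\varphi(\eta)-\eta\varphi'(\eta).
\]
Differentiating these, and using \eqref{FP} and \eqref{Theta}, we find
\begin{equation}\label{alg}
p\nabla\alpha=-q\nabla\beta=w\nabla\log\eta,\qquad
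\frac{J^\mu}{p}-\frac{J^\nu}{q}=\Th-\hf a^\nu\nabla\log\eta .
\end{equation}
Let $\chi\in\mathcal C_c^\infty(\M)$ and write $\nabla(\chi\alpha)=\alpha\nabla\chi+\chi\nabla\alpha$. Against the first summand, insert $J^\mu=b^\mu p-\hf\nabla\!\cdot(a^\mu p)$ and integrate by parts. Treat $\nabla(\chi\beta)$ in the same way. For a.e.\ $s$ this gives
\begin{align*}
\int\langle J^\mu,\nabla(\chi\alpha)\rangle\,dx
&=\int\Big(\alpha p\,\LG^\mu\chi+\Big\langle\chi\frac{J^\mu}{p}+\hf a^\mu\nabla\chi,\;p\nabla\alpha\Big\rangle\Big)dx,\\
\int\langle J^\nu,\nabla(\chi\beta)\rangle\,dx
&=\int\Big(\beta q\,\LG^\nu\chi+\Big\langle\chi\frac{J^\nu}{q}+\hf a^\nu\nabla\chi,\;q\nabla\beta\Big\rangle\Big)dx .
\end{align*}
Now take $\chi=\zeta^2$ with $\zeta\in\mathcal C_c^\infty(\M)$. By \eqref{alg}, the two inner products on the right add up to
\[
w\,\big\langle\zeta\Th+A\nabla\zeta-\hf\zeta a^\nu\nabla\log\eta,\;\zeta\nabla\log\eta\big\rangle
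=\hf w\Big(|\zeta\Th+A\nabla\zeta|_\nu^2-|\zeta\varXi+A\nabla\zeta|_\nu^2\Big).
\]
Hence Lemma~\ref{chain} yields, for $t_0<\tau<t$,
\begin{multline}\label{local}
\Big[\int\zeta^2\varphi(\eta_s)\,d\nu_s\Big]_{s=\tau}^{s=t}
+\frac12\int_\tau^t\!\!\int|\zeta\varXi+A\nabla\zeta|_\nu^2\,w\,dx\,ds\\
=\frac12\int_\tau^t\!\!\int|\zeta\Th+A\nabla\zeta|_\nu^2\,w\,dx\,ds
+\int_\tau^t\!\!\int\big(\alpha p\,\LG^\mu\zeta^2+\beta q\,\LG^\nu\zeta^2\big)dx\,ds,
\end{multline}
where all the terms are finite.

\smallskip
\noindent\textbf{Step 2: the initial time.}
Since $\varphi(u)\leqslant\|\varphi'\|_\infty|u-1|$, Lemma~\ref{trace} gives
\[
0\leqslant\int\varphi(\eta_\tau)\,d\nu_\tau\leqslant\|\varphi'\|_\infty\|p_\tau-q_\tau\|_{L^1}\longrightarrow0\qquad(\tau\downarrow t_0).
\]
Let $\tau\downarrow t_0$ in \eqref{local}. The two quadratic terms converge monotonically. The last term converges because $\alpha$ and $\beta$ are bounded. Therefore
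\begin{equation}\label{cut}
\int\zeta^2\varphi(\eta_t)\,d\nu_t+\En(\zeta\varXi+A\nabla\zeta)=\En(\zeta\Th+A\nabla\zeta)+r(\zeta),
\end{equation}
where $r(\zeta)=\int_{t_0}^t\int(\alpha p\,\LG^\mu\zeta^2+\beta q\,\LG^\nu\zeta^2)\,dx\,ds$. On the torus we take $\zeta\equiv1$ and obtain \eqref{identity}.

\smallskip
\noindent\textbf{Step 3: removing the cut-off on $\R^d$.}
Fix a smooth, radial, radially non-increasing function $\zeta_1$ which equals $1$ for $|x|\leqslant1$ and $0$ for $|x|\geqslant2$. For $R\geqslant1$ put $\zeta_R(x)=\zeta_1(x/R)$, so that $\zeta_R\uparrow1$ as $R\uparrow\infty$. The derivatives of $\zeta_R$ are supported in $R\leqslant|x|\leqslant2R$. There $\nabla\zeta_R$ equals $x$ times a scalar of order $R^{-2}$, and $\nabla^2\zeta_R=O(R^{-2})$. Thus (A2) gives
\[
|\LG^\mu\zeta_R^2|+|\LG^\nu\zeta_R^2|+|A\nabla\zeta_R|_\nu^2\leqslant CK(s)\,\mathbb I_{\{|x|\geqslant R\}},
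\]
with $C$ independent of $R$. By Lemma~\ref{trunc}, the functions $\alpha$, $\beta$ and $w/q$ are bounded. Dominated convergence then shows that
\[
|r(\zeta_R)|+\En(A\nabla\zeta_R)\leqslant C_\varphi\int_{t_0}^tK(s)\,(\mu_s+\nu_s)\big(\{|x|\geqslant R\}\big)\,ds\longrightarrow0 .
\]
For any field $V$ we have $\En(\zeta_RV)\uparrow\En(V)$. Since $\En^{1/2}$ is a weighted $L^2$ seminorm, the triangle inequality gives
\[
\En(\zeta_RV+A\nabla\zeta_R)\longrightarrow\En(V)\qquad\text{in }[0,\infty].
\]
Apply this to $V=\varXi$ and $V=\Th$ in \eqref{cut}. The first term of \eqref{cut} increases to $\Df(\mu_t\|\nu_t)$, and \eqref{identity} follows.

\smallskip
Finally, $\sigma^\nu\tilde\sigma^{\nu,-1}=I$ implies
\[
|v|_\nu^2=\big\langle(\sigma^\nu)^*(a^\nu)^{-1}v,\;\tilde\sigma^{\nu,-1}v\big\rangle\leqslant|v|_\nu\,|\tilde\sigma^{\nu,-1}v| .
\]
Hence $\En(\Th)$ is at most the right-hand side of \eqref{BUbound}. \qed

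\section{Case study}\label{case}

We take $\M=\R$ and $t_0=0$, and let $\rho_0$ be the centred Gaussian density of variance $\varepsilon$. All the examples below satisfy the assumptions of \cite[Theorem~5.2]{BU}.

\subsection{Different drifts}
Let $dX^\mu=c\,dt+dW^\mu$ with $c\neq0$, and let $dX^\nu=dW^\nu$. Then $\Th=c$ and $\nabla\log\eta_s=cs/(\varepsilon+s)$. For $\varphi(u)=u\log u-u+1$ the weight in \eqref{energy} is $\rho_s^\mu$, and \eqref{identity} reads
\[
\frac{c^2t^2}{2(\varepsilon+t)}+\frac{c^2\varepsilon t}{2(\varepsilon+t)}=\frac{c^2t}{2}.
\]
Letting $\varepsilon\downarrow0$ shows that the constant $\frac12$ in \eqref{BUbound} cannot be lowered.

\subsection{Different diffusion coefficients}
Let $\varepsilon=1$, $dX^\mu=\sqrt k\,dW^\mu$ with $k>1$, and $dX^\nu=dW^\nu$. Then
\[
\nabla\log\rho^\mu_s=-\frac{x}{1+ks},\qquad \Th=\frac{(k-1)\,x}{2(1+ks)},
\]
and $\eta_s$ is unbounded. The bound on the logarithmic gradient in \cite[Proposition~5.6]{BU} would be independent of $x$ here, so it fails as stated. Our proof does not use it.

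For $\varphi(u)=(u-1)^2$ the divergence is infinite once $(k-2)t\geqslant1$. This is why \eqref{identity} is stated in $[0,\infty]$.

\subsection{The divergence-rate bound}
A second estimate proposed in \cite[Theorem~5.13]{BU} is
\[
\Df(\mu_t\|\nu_t)\leqslant\big|\Df(\mu_t\|\mu_0)-\Df(\nu_t\|\nu_0)\big| .
\]
It is false as stated, and so it is not among our results. Take $\varepsilon=1$, unit diffusion coefficients, and drifts $b^\mu=1$, $b^\nu=-1$. For the KL-divergence all three terms are finite. The right-hand side vanishes by the symmetry $x\mapsto-x$, whereas $\DK(\mu_t\|\nu_t)=2t^2/(1+t)>0$.

\section{Conclusions}\label{concl}

Under (A1)--(A2), the bound \eqref{BUbound} is the identity \eqref{identity} with a square discarded. The proof uses only local information on the densities and the fact that they have unit mass. The growth of the coefficients enters through a single estimate on the cut-off. Non-degeneracy of both equations is used for the regularity and positivity of the densities, and we make no claim for hypoelliptic or deterministic dynamics.

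\appendix
\section{Further proofs}

\subsection{Proof of Proposition \ref{info}}\label{app_info}
Taking $u=1$ in the definition of $\varphi^*$ gives $\varphi^*(\xi)\geqslant\xi$, so $f\in L^1(\nu)$. Put $g=f-\E^\nu[f]$. By Jensen's inequality,
\[
\lambda g\leqslant\varphi^*(\lambda g)\leqslant\hf\varphi^*(2\lambda f)+\hf\E^\nu[\varphi^*(-2\lambda f)],
\]
so $G$ is finite. With $\eta=d\mu/d\nu$, the Fenchel--Young inequality reads
\[
\pm\lambda g\eta\leqslant\varphi^*(\pm\lambda g)+\varphi(\eta).
\]
It shows that $g\in L^1(\mu)$. Integrating against $\nu$ and dividing by $\lambda>0$ gives the two bounds.

Next, $G(\lambda)=\int\psi(\lambda g)\,d\nu$, where
\[
\psi(\xi)=\varphi^*(\xi)-\xi=\sup_{u\geqslant0}\{(u-1)\xi-\varphi(u)\}.
\]
The function $\psi$ is convex with $\psi(0)=0$, and it is positive elsewhere by \eqref{normal}. By strict convexity, for each $\delta>0$ there is $c_\delta>0$ with $\varphi(u)\geqslant c_\delta|u-1|$ for $|u-1|\geqslant\delta$. Hence $\psi(\xi)\leqslant\delta|\xi|$ for $|\xi|\leqslant c_\delta$. It follows that $G(\pm\lambda)/\lambda$ decreases to $0$ as $\lambda\downarrow0$.

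The infimum defining $\mathfrak B_\pm(D)$ therefore vanishes if $D=0$ or $g=0$ a.s. Otherwise, considering $\lambda\leqslant1$ and $\lambda\geqslant1$ separately, it is at least $\min\{D,G(\pm1)\}>0$. Finally, $D=0$ if and only if $\mu=\nu$. \qed

\subsection{Proof of Lemma \ref{trace}}\label{app_trace}
Markov evolutions contract the total variation norm, so we may assume that $\rho_0$ is continuous with compact support. On $\R^d$, multiply the coefficients by a function in $\mathcal C_c^\infty$ which equals $1$ on an open ball containing this support. The solution is unchanged until it leaves the ball, which a.s.\ takes a positive time. Its law at time $s$ therefore changes by $o(1)$ in total variation as $s\downarrow t_0$.

We may thus apply Theorem~\ref{classical}(b) on a short time interval. Conditioning on the noise and changing variables, we obtain
\[
\|\mathrm{Law}(X_s)-\rho_0\,dx\|_{\textsc{tv}}\leqslant
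\E\int_\M\Big|\rho_0(x)-\rho_0(\Phi_s(x))\,|\det D\Phi_s(x)|\Big|\,dx ,
\]
where $\|\cdot\|_{\textsc{tv}}$ is normalised to agree with the $L^1$ norm. Almost surely, $(\rho_0\circ\Phi_s)|\det D\Phi_s|$ is a probability density which converges pointwise to $\rho_0$. By Scheff\'e's lemma the inner integral tends to $0$. It is at most $2$, so its expectation tends to $0$ as well. \qed

\subsection{Proof of Lemma \ref{chain}}\label{app_chain}
Mollify $\rho^\kappa$ and $J^\kappa$ in $(s,x)$. Near $Q=[\tau,t]\times\operatorname{supp}\chi$ the mollified densities are smooth and positive, and they satisfy the first equation in \eqref{FP} with the mollified currents. The formula holds for them by the ordinary chain rule and integration by parts.

As the mollification is removed, the densities converge uniformly on $Q$ and stay in a compact subset of $(0,\infty)$. Their gradients and the currents converge in $L^2(Q)$. Since $H\in\mathcal C^2$, the fields $\nabla(\chi\,\partial_iH)$ also converge in $L^2(Q)$, and both sides pass to the limit. \qed

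\section*{Glossary}
{\small
\begin{itemize}[leftmargin=.5cm]
\item $b^\kappa$, $a^\kappa$, $\LG^\kappa$: It\^o drift, diffusion matrix and generator, for $\kappa\in\{\mu,\nu\}$.
\item $A=a^\mu-a^\nu$; $|\cdot|_\nu$ is the norm defined by $(a^\nu)^{-1}$; $\|\cdot\|_{\textsc{hs}}$ is the Hilbert--Schmidt norm.
\item $\rho^\kappa$, $J^\kappa$: time-marginal density and its current; see \eqref{FP}.
\item $\eta$, $\Th$: density ratio and reconstructed field; see \eqref{Theta}.
\item $\En$: weighted energy of a vector field; see \eqref{energy}.
\end{itemize}}

\end{document}
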